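\documentclass[letterpaper,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\field}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\hs}{\texttt{HS}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On Learning Thresholds of Parities and Unions of Rectangles
under Arbitrary Update Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
[Roch, 2006] showed that the Harmonic Sieve can be run on a random walk
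whose components are updated along a fixed cycle. We allow any order of
updates that is independent of the values drawn and returns to every
component within polynomial time. We show that thresholds of parities of
weight $W$ can then be learned to error $\eps$ in time
$n^{O(1+\log(W/\eps)/\log\log n)}$. Our bound becomes polynomial as the order
approaches a cycle, and it improves on the $n^{O(\log(W/\eps))}$ bound of
[Jackson and Wimmer, 2014] for uniformly random updates. We prove that the
exponent is optimal for statistical query algorithms, using a walk that
cycles through blocks of components. In contrast, we learn DNFs and unions
of rectangles in polynomial time under every such order.
\end{abstract}

\section{Introduction}

Jackson's Harmonic Sieve (\hs)~\cite{Ja97} learns three classes under the
uniform distribution: formulae in Disjunctive Normal Form (DNF), thresholds
of parities (TOP), and unions of rectangles in $\{0,\ldots,b-1\}^n$ (UBOX).
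It alternates boosting with a search for large Fourier coefficients. The
search, which comes from~\cite{GL89,KM93}, is the only part that needs
membership queries.

Bshouty et al.~\cite{BM+05} found that, for DNFs, the queries can be replaced
by passive observation of a walk that updates a uniformly random component
at each step. Their search is a version of the Bounded Sieve of~\cite{BF02}
and is confined to low degrees. Roch~\cite{Ro06} extended it to UBOXs. He
also showed that all of \hs\ runs in polynomial time if the components are
updated along a fixed cycle, and that second-order statistical queries do
not suffice for TOPs in the Noise Sensitivity model with noise rate
$\omega(\log n)/n$. For uniformly random updates, Jackson and
Wimmer~\cite{JW14} later learned TOPs of weight $W$ to error $\eps$ in time
$n^{O(\log(W/\eps))}$, the best published bound we know of. Other work on
this walk includes~\cite{EL+07,AM08,CMM26}.

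Each of these algorithms depends on the rule that selects the next
component. We ask what can be learned when there is no such rule. In our
model the {\em schedule} of updates is arbitrary. It is not known in advance,
it need not repeat or have any independence, and it may be chosen by an
adversary who knows the target. We require only that it ignore the random
values of the walk and keep returning to all components.

We obtain three results. The main one is that \hs\ can be performed under
every such schedule. If it takes $L$ steps on average to update all
components, the Fourier coefficients of magnitude at least $\theta$ are found
in time
\[
L\cdot\poly(n)\cdot\Delta^{O(1+\log(1/\theta)/\log\log\Delta)}.
\]
Here $\Delta\geq4$ measures how far the schedule is from a cycle. For a cycle
$\Delta$ is constant, and we recover Roch's theorem. One can always take
$\Delta=n$, which learns TOPs in time
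$L\cdot n^{O(1+\log(W/\eps)/\log\log n)}$. This is polynomial when $W/\eps$ is
polylogarithmic, and otherwise saves a factor $\log\log n$ in the exponent
of~\cite{JW14}.

Second, this exponent is the right one for worst-case schedules. Divide the
components into blocks, visit the blocks cyclically, and update a random
component of the current block. For a suitable number of blocks, even weak
learning of TOPs has statistical query complexity
$n^{\Omega(\log W/\log\log n)}$, and this holds for queries that examine many
labels at once. Our algorithm meets the bound with second-order queries.
Moreover, any polynomial-time search for large coefficients on this walk
would learn noisy parities on $\kappa$ variables in time
$2^{O(\sqrt{\kappa\log\kappa})}$. Third, no such loss occurs at low degrees:
DNFs and UBOXs are learnable in polynomial time under every schedule. This
contains the results of~\cite{BM+05,Ro06} on learning these classes from
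walks.

The difficulty for the main algorithm is that the search of~\cite{GL89}
estimates the Fourier mass of a prefix by repeating one experiment many
times, whereas here an order of updates may never occur twice. We keep a
separate list of candidates for each order, and share information between
orders through low-degree monomials in the unknown index. For each order we
build a small subspace that nearly contains the monomial vectors of all the
indices we seek. Few indices can be close to such a subspace, so the lists
stay short.

Section~\ref{sec:prelim} defines the models and recalls the Fourier and
boosting facts we need. Section~\ref{sec:neg} proves the negative results.
Section~\ref{sec:hs} gives the main algorithm, and Section~\ref{sec:ubox}
treats DNFs and UBOXs.

\section{Preliminaries}\label{sec:prelim}

Throughout, $b\geq2$ is a constant, $[b]=\{0,\ldots,b-1\}$, $n\geq4$, and
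$\log$ is to base $2$. Implied constants may depend on $b$.

\subsection{Learning Models}

The target is a function $f:[b]^n\to\{1,-1\}$. An {\em $\eps$-approximator} is
a function that differs from $f$ on at most an $\eps$ fraction of $[b]^n$. A
TOP of weight $W$ is a function
$\sgn(\sum_a c_a(-1)^{a\cdot x})$ on $[2]^n$, where the $c_a$ are integers,
$\sum_a|c_a|\leq W$, and $\sgn(0)=1$. A UBOX of size $s$ equals $1$ exactly on
a union of $s$ products of intervals in $[b]^n$. For $b=2$ this is a DNF
with $s$ terms.

In the {\bf Scheduled Random Walk} (SRW) model there is a sequence
$i_1,i_2,\ldots$ of components, the {\em schedule}. The point $x_0$ is uniform,
and $x_t$ is obtained from $x_{t-1}$ by giving component $i_t$ a fresh uniform
value. The schedule may be random and may depend on $f$, but it is
independent of $x_0$ and of the fresh values. The learner sees
$\langle x_0,f(x_0)\rangle$ and then the triples
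$\langle i_t,x_t,f(x_t)\rangle$.

Cut the schedule into consecutive {\em sweeps}, each ending as soon as it has
updated every component. The schedule is {\em $L$-fair} if, for every $N$, the
first $N$ sweeps have expected total length at most $NL$. Running times are
averaged over the schedule. The {\em order} $\pi$ of a sweep lists the
components by their first update in that sweep, and $U_j(\pi)$ is the set of
its first $j$ components. The schedule has {\em width at most $\Delta$} if, for
each $j$, at most $\Delta$ components belong to $U_j(\pi)$ for some sweeps but
not for all. Every schedule has width at most $n$.

The {\bf Cyclic Random Walk} of~\cite{Ro06} has $L=n$ and width $0$. The
{\bf Random Walk} of~\cite{BM+05} has independent uniform $i_t$, so
$L=O(n\log n)$. Revealing $i_t$ adds nothing in these two cases. In the first
it is given by the cycle. In the second it is visible when $x_t\neq x_{t-1}$,
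and otherwise the learner can draw it uniformly.

Some independence between the schedule and the walk is needed if we are not
to solve the DNF problem for i.i.d.\ examples. Given a DNF $f$, add a variable
$u$ to all its terms. A scheduler who sees the walk can update $u$ until it
draws a $0$, then update the other components, and repeat. This reveals $f$
only at independent uniform points.

A {\bf Statistical Query} (SQ)~\cite{Ke98} of {\em order} $\ell$ consists of times
$t_1<\cdots<t_\ell$, a tolerance $\tau$, and a function $\Gamma$ with values in
$[-1,1]$. It is answered by any number within $\tau$ of
\[
\expec[\Gamma(\omega,f(x_{t_1}),\ldots,f(x_{t_\ell}))],
\]
where $\omega$ is the entire unlabeled walk, schedule included, and the
expectation is over $\omega$. We put no computational restriction on $\Gamma$.

Our algorithms are easiest to describe in an auxiliary {\bf Prefix} model.
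There is a distribution $\pcal$ on orders. For each example, the learner
receives an independent $\pi\sim\pcal$, chooses $j$, and receives
$\langle x,x',f(x),f(x')\rangle$, where $x$ is uniform and $x'$ is obtained by
redrawing the components in $U_j(\pi)$. The model has width $\Delta$ if the
learner is given sets $I_j,J_j$ with $|J_j\setminus I_j|\leq\Delta$ and
$I_j\subseteq U_j(\pi)\subseteq J_j$ for all $\pi$ in the support of $\pcal$.

\begin{lemma}\label{lemma:prefix}
Suppose an algorithm uses at most $m$ examples and succeeds with probability
$1-\delta$ in every Prefix model of width $\Delta$. Then it can be run, with
success probability $1-2\delta$, on $2\lceil m^2/\delta\rceil$ sweeps of any
schedule of width at most $\Delta$.
\end{lemma}
\begin{proof}
Condition on the schedule and keep the $N=\lceil m^2/\delta\rceil$
odd-numbered sweeps. The starting point of a kept sweep is either $x_0$ or
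made of values drawn in the preceding, discarded sweep. So the kept sweeps
are independent and start at uniform points. In a sweep of order $\pi$, the
starting point and the point just after the first update of the $j$th
component of $\pi$ have the law required of $(x,x')$.

Let $\pcal$ be the empirical distribution of the $N$ orders, and let $I_j$ and
$J_j$ be the intersection and union of their sets $U_j(\pi)$. Answer each
request from a kept sweep chosen uniformly with replacement. If the values
in that sweep were drawn anew at each request, this would be exactly the
Prefix model. The two experiments have the same law given that the $m$
choices are distinct, which fails with probability at most $m^2/N\leq\delta$.
\end{proof}

\subsection{Fourier Analysis}

For $a\in[b]^n$ let $\chi_a(x)=e^{2\pi\mathrm{i}\,a\cdot x/b}$ and
$\hat g(a)=\expec[g(x)\chi_a(x)]$. The degree $|a|$ is the number of nonzero
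components of $a$. We consider functions $g:[b]^n\to[-1,1]$ and a threshold
$\theta\in(0,1]$, and we call $a$ {\em heavy} if $|\hat g(a)|\geq\theta$. We always
assume that $g(x)$ can be computed from $x$ and $f(x)$ in time
$\poly(n,1/\theta)$.

For a set $U$ of components and $s\in[b]^U$, put
\[
\mu_U(s)=\sum_{a:\,a_U=s}|\hat g(a)|^2 .
\]
Parseval's identity gives $\sum_s\mu_U(s)\leq1$, and
$\mu_U(a_U)\geq\theta^2$ when $a$ is heavy. If $x'$ is obtained from a uniform
$x$ by redrawing $U$, then, as in~\cite{KM93,Ja97},
\begin{equation}\label{eq:pair}
\expec\big[g(x)g(x')\,\mathrm{Re}\,\chi_s(x_U-x'_U)\big]
=\expec_{x_{U^c}}\big|\expec_{x_U}[g(x)\chi_s(x_U)]\big|^2=\mu_U(s).
\end{equation}

By Hoeffding's inequality, the mean of a variable bounded by $R$ can be
estimated within $\tau$, except with probability $\delta'$, from
$O(R^2\tau^{-2}\log(1/\delta'))$ samples. We use fresh examples for each
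estimate, choose $\delta'$ to allow a union bound, and analyze the run in which
all estimates are accurate. A run that exceeds its time bound is stopped.
Rounding of the estimates and of roots of unity is absorbed in the
tolerances.

The boosting half of \hs\ is standard. We include a short version.

\begin{lemma}[Boosting]\label{lemma:boost}
Let $\acal\subseteq[b]^n$. Suppose that whenever $M:[b]^n\to[0,1]$ has
$\expec[M]\geq\eps$, the function $g=Mf$ has a heavy index in $\acal$. Then an
$\eps$-approximator can be found with $O(\theta^{-2})$ calls to a procedure
that returns a list containing all heavy indices of $g$ in $\acal$, together
with estimates of the listed coefficients within $\theta/8$.
\end{lemma}
\begin{proof}
Let $\phi(u)=\int_u^\infty\min\{1,\max\{0,1-v\}\}\,dv$. Start from $H=0$. In each
step set $M=-\phi'(fH)$, call the procedure, and estimate $\expec[Mf\psi]$ for
$\psi=\pm\mathrm{Re}\,\chi_a,\pm\mathrm{Im}\,\chi_a$ and all listed $a$. If some
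estimate is at least $\theta/2$, add $(\theta/4)\psi$ to $H$. Since $\phi'$ is
$1$-Lipschitz and $\expec[Mf\psi]\geq\theta/4$, this lowers $\expec[\phi(fH)]$ by at
least $\theta^2/32$. That quantity starts at $1/2$ and is nonnegative, so there
are at most $16/\theta^2$ such steps.

A listed heavy index would give a $\psi$ with
$\expec[Mf\psi]\geq\theta/\sqrt2>5\theta/8$. So when no estimate reaches $\theta/2$,
we have $\expec[M]<\eps$. As $M=1$ wherever $\sgn(H)\neq f$, we can output
$\sgn(H)$.
\end{proof}

\section{Negative Results for a Block-Cyclic Walk}\label{sec:neg}

Here $b=2$. Take positive integers $h,w$ with $4wh\leq2^h$, and set
\[
k=4wh,\qquad n=k2^h,\qquad \kappa=wh,\qquad r=\lceil w\log(11h)\rceil .
\]
Then $4\leq h\leq\log n\leq2h$, so $2^\kappa\geq n^{w/2}$, and
\begin{equation}\label{eq:ball}
\sum_{i\leq w}\binom ki\leq(4eh)^w<(11h)^w\leq\min\{2^r,4^\kappa\}.
\end{equation}
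Let $\field$ be the field with $2^h$ elements. Index the components by pairs
$(j,\alpha)$, where $j\in\{1,\ldots,k\}$ is the {\em block} and $\alpha\in\field$.
At step $t$ the {\em block-cyclic walk} updates $(j,\alpha_t)$, where
$j\equiv t\pmod k$ and the $\alpha_t$ are independent and uniform. By the coupon
collector bound this schedule is $O(n\log n)$-fair.

We hide the target on the cosets of a code, so that the walk cannot return
to a coset without having moved far. Codes are used in this way against
local membership queries in~\cite{AFK13}. The map $B$ below combines a
Vandermonde encoding with a blockwise one; both appear in reductions from
dense to sparse linear equations~\cite{JLS24,BB+24}.

Choose $c_1,\ldots,c_k\in\field_2^r$ greedily, so that none is a sum of fewer
than $w$ earlier ones (the empty sum included). This is possible by
(\ref{eq:ball}), and no nonempty set of at most $w$ of these vectors sums to
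zero. Choose distinct $\gamma_1,\ldots,\gamma_k\in\field$. Define
$\field_2$-linear maps on the unit vectors by
\[
Ae_{(j,\alpha)}=c_j\in\field_2^r,\qquad
Be_{(j,\alpha)}=\alpha\,(1,\gamma_j,\ldots,\gamma_j^{w-1})
\in\field^w\cong\field_2^\kappa .
\]
Call step $t$ a {\em flip} if $x_t\neq x_{t-1}$. The flips are independent fair
coins, independent of $x_0$ and of the $\alpha_t$. The {\em skeleton} of the walk
consists of $Ax_0$ and the set of flips. It determines every $Ax_t$. A time
$t$ is {\em good} if there are at least $w$ flips among steps
$t+1,\ldots,t+k$. By (\ref{eq:ball}), a given time fails to be good with
probability at most $2^{-k}4^\kappa=4^{-\kappa}$.

\begin{lemma}\label{lemma:return}
Condition on the skeleton. Then each $Bx_t$ is uniform. Suppose that $t$ is
good, $t'>t$ and $Ax_{t'}=Ax_t$. Then either there is no flip in $(t,t']$, or
$Bx_{t'}-Bx_t$ is a surjective linear function of
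$\alpha_{t+1},\ldots,\alpha_{t'}$. In the latter case $Bx_{t'}$ is uniform and
independent of the walk up to time $t$.
\end{lemma}
\begin{proof}
Any $w$ of the vectors $(1,\gamma_j,\ldots,\gamma_j^{w-1})$ form a basis of
$\field^w$. The vectors $e_{(j,\alpha)}+e_{(j,0)}$ lie in $\ker A$, so $B$ maps
$\ker A$ onto $\field^w$. Hence $Bx_0$ is uniform given $Ax_0$, which gives the
first claim.

For the second, it is enough to show that if there is a flip in $(t,t']$,
then there are flips in $w$ distinct blocks. If $t'-t\geq k$, this holds
because $t$ is good. Otherwise the flips are in distinct blocks, and the
vectors $c_j$ of these blocks sum to zero, so there are more than $w$ of them.
\end{proof}

\begin{theorem}\label{thm:neg}
Suppose a randomized algorithm makes at most $n^{w/16}$ SQs to the
block-cyclic walk, each of order at most $(w/4)\log n$ and tolerance at least
$n^{-w/16}$. Then there are a TOP of weight $W=4(11\log n)^{2w}$ and valid
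answers for which the algorithm finds a $(\frac12-n^{-w/16})$-approximator with
probability at most $5n^{-w/16}$.
\end{theorem}

Note that $w=\Theta(\log W/\log\log n)$. The choice
$w=\lfloor h/\log h\rfloor$ gives polynomial weight and a lower bound of
$n^{\Omega(\log n/\log\log n)}$.

\begin{proof}
We use a second-moment argument of the kind introduced in~\cite{BF+94}. Let
$a=(a_u)_{u\in\field_2^r}$ have independent uniform entries in $\field_2^\kappa$,
and put $f_a(x)=(-1)^{a_{Ax}\cdot Bx}$. Since
\[
2^rf_a(x)=\sum_{u,v\in\field_2^r}(-1)^{v\cdot u}\,(-1)^{v\cdot Ax+a_u\cdot Bx},
\]
this is a TOP of weight $4^r\leq W$. Put $\rho=2^{-\kappa/8}\leq n^{-w/16}$.

Fix a query. Its order is $\ell\leq\kappa/2$. Expand it in the labels as
$\Gamma(\omega,z)=\sum_{S\subseteq\{1,\ldots,\ell\}}\Gamma_S(\omega)\prod_{i\in S}z_i$,
where $\sum_S\Gamma_S(\omega)^2\leq1$. We have
$\prod_{i\in S}f_a(x_{t_i})=(-1)^{a\cdot Y_S}$, where the entry of $Y_S$ at $u$ is
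\[
\sum_{i\in S:\,Ax_{t_i}=u}Bx_{t_i}.
\]
Let $\gcal$ be the event that $t_1,\ldots,t_\ell$ are all good, and fix a
skeleton in $\gcal$. Group the times $t_i$, $i\in S$, into classes, two times
being in the same class if no flip separates them. The walk is at the same
point throughout a class, so classes of even size contribute nothing to
$Y_S$. If all classes are even, then $Y_S=0$.

Otherwise take a time $t'$ in the last odd class and let $u=Ax_{t'}$. The entry
of $Y_S$ at $u$ is uniform. If no earlier odd class has the same value $u$,
this is the first claim of Lemma~\ref{lemma:return}. If one does, apply the
second claim with $t$ in the latest such class. Thus, writing $\gcal_S$ for the
event that $\gcal$ holds and some class is odd, we have
$\prob[\gcal_S,\,Y_S=y]\leq2^{-\kappa}$ for every $y$.

The value of the query splits as
\[
\expec[\ind_{\gcal^c}\Gamma]
+\sum_S\expec[\ind_{\gcal\setminus\gcal_S}\Gamma_S]
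+\sum_S\expec[\ind_{\gcal_S}\Gamma_S\,(-1)^{a\cdot Y_S}].
\]
The first term is at most $\ell4^{-\kappa}\leq\rho/2$ in magnitude. The second
does not depend on $a$; call it the default answer. Call the third $R(a)$.
Orthogonality in $a$ and two uses of Cauchy--Schwarz give
\[
\expec_a[R(a)^2]
\leq2^\ell\sum_S\sum_y\Big(\expec[\ind_{\gcal_S}\ind_{\{Y_S=y\}}\Gamma_S]\Big)^2
\leq2^{\ell-\kappa}\sum_S\expec[\Gamma_S^2]\leq\rho^4 .
\]
So the default answer is valid except with probability $4\rho^2$ over $a$.

Let the oracle give the default answer whenever it is valid. Fix the coins
of the algorithm and consider the run in which every answer is the default.
Its queries, at most $1/\rho$ in number, and its hypothesis $\sigma$ do not depend
on $a$. This is the actual run except with probability $4\rho$. For uniform
$x$ the vector $Bx$ is uniform given $Ax$, so the computation above, with a
single point, gives $\expec_a[(\expec_x[\sigma f_a])^2]\leq2^{-\kappa}=\rho^8$.
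Hence $\expec_x[\sigma f_a]\geq2\rho$ with probability at most $\rho$. Averaging
over the coins and then fixing $a$ finishes the proof.
\end{proof}

The same construction gives evidence against algorithms that are not
statistical. In the noisy parity problem one must recover
$a\in\field_2^\kappa$ from independent examples $\langle y,\xi\chi_a(y)\rangle$,
where $y$ is uniform and $\xi$ is an independent sign equal to $-1$ with
probability $1/4$. The algorithm of Blum, Kalai and Wasserman~\cite{BKW03}
takes time $2^{O(\kappa/\log\kappa)}$.

\begin{theorem}\label{thm:lpn}
Suppose that, on block-cyclic walks, a list containing the heavy indices of
any $f:[2]^n\to\{1,-1\}$ can be found with probability $2/3$ in time
$\poly(n,1/\theta)$. Then the noisy parity problem can be solved with
probability $1/2$ in time $2^{O(\sqrt{\kappa\log\kappa})}$.
\end{theorem}
\begin{proof}
After adding dummy variables, we may assume $\kappa=wh$ with $h$ large and
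$w=\lfloor h/\log h\rfloor$. Then $h=O(\sqrt{\kappa\log\kappa})$, $r=O(h)$ and
$n=2^{O(h)}$. Let $\theta=2^{-r-2}$. Stopped after a suitable time $T=2^{O(h)}$,
the assumed algorithm still succeeds with probability $0.6$. We use at most
$T+1$ noisy examples to simulate it. Their points are distinct with
probability $1-o(1)$, so we may regard them as uniform examples of
$G(y)=\xi(y)\chi_a(y)$, where the $\xi(y)$ are independent noise signs.

Let $f(x)=G(Bx)$ if $Ax=0$, and $f(x)=1$ otherwise. For uniform $x$ the vector
$Bx$ is uniform and independent of $Ax$. So if $a\neq0$, then
$\hat f(B^\top a)=\prob[Ax=0]\cdot\expec_y[\xi(y)]\geq\theta$ with probability
$1-o(1)$.

To simulate the walk, first draw its skeleton. With probability $1-o(1)$ all
times up to $T$ are good. Go through the times $t'$ with $Ax_{t'}=0$ in order.
If there has been no flip since the previous such time, draw the intervening
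$\alpha$'s freely and repeat the label. Otherwise take a new example
$\langle y,G(y)\rangle$, draw the intervening $\alpha$'s uniformly subject to
$Bx_{t'}=y$, and use the label $G(y)$. At the first such time do the same,
including among the unknowns $x_0$, with $Ax_0$ prescribed. Any remaining
variables are drawn freely, and all other labels are $1$. By
Lemma~\ref{lemma:return}, each condition sets a surjective affine map to a
uniform value. So the walk has the correct law, and it can be sampled by
Gaussian elimination.

Thus, with probability $0.6-o(1)$, either $a=0$ or $B^\top a$ is listed. As
$B^\top$ is injective, this leaves at most $T+1$ candidates for $a$. We test them
on $O(\kappa)$ fresh examples.
\end{proof}

\section{Harmonic Sieve under an Arbitrary Schedule}\label{sec:hs}

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $\Delta\geq4$ be an integer. Under any $L$-fair schedule of width at most
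$\Delta$, a list containing all $a$ with $|\hat g(a)|\geq\theta$ can be found with
probability $1-\delta$ in time
\[
L\cdot\poly(n,1/\delta)\cdot\Delta^{O(1+\log(1/\theta)/\log\log\Delta)} .
\]
In particular, time
$L\cdot\poly(1/\delta)\cdot n^{O(1+\log(1/\theta)/\log\log n)}$ suffices under every
$L$-fair schedule.
\end{theorem}

Boosting turns this into a learning algorithm.

\begin{corollary}\label{cor:top}
Under any $L$-fair schedule of width at most $\Delta$, TOPs of weight $W$ can be
learned to error $\eps$, with probability $1-\delta$, in time
\[
L\cdot\poly(n,1/\delta)\cdot\Delta^{O(1+\log(W/\eps)/\log\log\Delta)} .
\]
\end{corollary}
\begin{proof}
Write $f=\sgn(p)$ with $p$ an integer combination of parities of weight at most
$W$. Then $f\cdot(2p+1)\geq1$, so
$\expec[M]\leq\expec[Mf\cdot(2p+1)]\leq(2W+1)\max_a|\widehat{Mf}(a)|$ for all
$M\geq0$. Apply Lemma~\ref{lemma:boost} and Theorem~\ref{thm:main} with
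$\theta=\eps/(2W+1)$.
\end{proof}

Two lemmas will bound the length of our lists.

\begin{lemma}\label{lemma:rank}
Let $K\geq1$ and let $V\subseteq\real^d$ be a subspace of dimension at most $K$.
The vectors of $\{0,1\}^d$ within distance $d^{-2}$ of $V$ span a space of
dimension less than $2K$.
\end{lemma}
\begin{proof}
Suppose $2K$ of them are linearly independent, so that $2K\leq d$, and let $Z$ be
the matrix with these columns. Since $\det(Z^\top Z)$ is a positive integer, the
product of the singular values of $Z$ is at least $1$. Each of them is at most
$\|Z\|_F\leq d$, where $\|\cdot\|_F$ is the Frobenius norm. Also $Z$ is within
Frobenius distance $d^{-3/2}$ of a matrix of rank at most $K$, so the $K$
smallest are at most $d^{-3/2}$. The product is then at most $d^{-K/2}<1$, a
contradiction.
\end{proof}

The second lemma is a bound of a known kind on Hilbert functions;
see~\cite{NW14,GG+24}. We prove the form we need. We use Lov\'asz's version of
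the Kruskal--Katona theorem~\cite[Problem 13.31]{Lo93}: if a family of
$j$-sets has $\binom xj$ members, with $x\geq j$ real, then for $1\leq w\leq j$ its
members contain at least $\binom xw$ distinct $w$-sets.

\begin{lemma}\label{lemma:hilbert}
Let $E\subseteq\{0,1\}^m$ and $w\geq1$. If the real polynomials of degree at most
$w$, restricted to $E$, form a space of dimension at most $D$, then
$|E|\leq D+2^{\lceil wD^{1/w}\rceil}$.
\end{lemma}
\begin{proof}
Order the sets $S\subseteq\{1,\ldots,m\}$ by size, breaking ties by
$\sum_{i\in S}2^i$. Call $S$ standard if the monomial $\prod_{i\in S}x_i$ is not, on
$E$, a linear combination of earlier monomials. The standard monomials form a
basis of the functions on $E$. So there are $|E|$ standard sets, and at most $D$
of them have size at most $w$.

Suppose $S$ is not standard and $i\notin S$. Multiplying the relation for $S$ by
$x_i$ shows that $S\cup\{i\}$ is not standard, since $S'\cup\{i\}$ precedes
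$S\cup\{i\}$ whenever $S'$ precedes $S$. Hence subsets of standard sets are
standard.

Let $z=\lceil wD^{1/w}\rceil$. If there are $\binom xj\geq1$ standard sets of a size
$j>w$, then $(x/w)^w\leq\binom xw\leq D$, so $x\leq z$. Therefore at most
$\sum_j\binom zj=2^z$ standard sets have size above $w$.
\end{proof}

The algorithm borrows three ideas. Growing a subspace by sampled vectors
until the residual is small resembles adaptive sampling~\cite{DR+06}. The
sampling rule is found by Blackwell's approachability argument~\cite{Bl56}.
Passing from an average bound to a pointwise one is a form of outlier
removal~\cite{BF+98}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lemma:prefix} we may work in a Prefix model of width $\Delta$. Put
\[
\lambda=\theta^2,\qquad
w=2+\left\lceil\frac{\log(1/\lambda)}{\log\log\Delta}\right\rceil,\qquad
\Lambda=\log n+w\log\Delta ,
\]
so that $1/\lambda\leq(\log\Delta)^{w-2}$. For a constant $C\geq1$ chosen below, put
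\begin{gather*}
X=2^{\lceil C\Lambda\rceil},\qquad d=bX(b\Delta+1)^w,\qquad \zeta=\frac1{8nd^6},\\
K=\left\lceil\frac{\ln(2/\zeta)}{\lambda}\right\rceil,\qquad
N=\left\lceil\Big(\frac{14}{\zeta\lambda}\Big)^2\right\rceil .
\end{gather*}
Each of $X,d,1/\zeta,K,N$ is $2^{O(\Lambda)}$.

An {\em episode} $e$ is an order $\pi\sim\pcal$ together with $nK$ independent
uniform {\em tickets} from $\{1,\ldots,N\}$, which the learner supplies. The
algorithm builds a program that takes any episode, declares it {\em active} or
not, and computes a list $\lcal_e$. An instruction below that applies to every
episode is appended to this program. Expectations over $e$ are estimated by
running the current program on fresh episodes.

There are $n$ levels. After level $j$ the following will hold.
\begin{enumerate}
\item[(i)] An episode is active with probability at least $1-j/(2n)$.
\item[(ii)] For every active episode, $\lcal_e\subseteq[b]^{U_j(\pi)}$ contains
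$a_{U_j(\pi)}$ for all heavy $a$.
\item[(iii)] For every active episode, $|\lcal_e|\leq X$.
\end{enumerate}
At level $0$ all episodes are active and each list holds the empty string. By
(i), an active episode can always be found in $O(\log(n/\delta))$ draws, with
failure probability small enough for our union bound. After level $n$ we
output the list of an active episode.

We describe level $j$, writing $U=U_j(\pi)$, $I=I_j$ and $J=J_j$. Note that $U$
varies with the episode, while $I$ and $J$ do not.

\medskip\noindent{\em Step 1: extending the lists.}
Extend every listed string in all $b$ ways to the $j$th component of $\pi$. Draw
one active episode, and let $\ccal$ be the set of restrictions to $I$ of its
strings. Then $|\ccal|\leq bX$, and $a_I\in\ccal$ for every heavy $a$. Delete from
every list the strings $s$ with $s_I\notin\ccal$. Property (ii) now holds for
level $j$, with lists of length at most $bX$.

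Associate with $s\in[b]^U$ a $0/1$ vector $v(s)$. It is indexed by pairs $(c,S)$,
where $c\in\ccal$, $S\subseteq(J\setminus I)\times[b]$ and $|S|\leq w$, and its entries
are
\[
v(s)_{c,S}=\ind\{s_I=c\}\prod_{(i,\beta)\in S}\ind\{i\in U\text{ and }s_i=\beta\}.
\]
There are at most $d$ indices, and we pad with zeros to get vectors in
$\real^d$. For $a\in[b]^n$ define $v(a)$ by the same formula with
$U=\{1,\ldots,n\}$. Let $R_U$ be the coordinate projection onto the indices with
$S\subseteq U\times[b]$. Then $v(s)$ lies in the range of $R_U$ for $s\in[b]^U$, and
\begin{equation}\label{eq:restrict}
v(a_U)=R_U\,v(a).
\end{equation}
This identity links the episodes, since $v(a)$ is the same for all of them.

\medskip\noindent{\em Step 2: growing the subspaces.}
Each active episode keeps a subspace $V_e$ of the range of $R_U$, initially
$\{0\}$. Let $P_e$ be the orthogonal projection onto the orthogonal complement of
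$V_e$ in that range. For $s\in\lcal_e$, let $\Pi_{e,s}$ be the orthogonal projection
onto the span of $P_ev(s)$, which may be zero. For an inactive episode, take
$P_e=0$ and $\lcal_e=\emptyset$. Define the $d\times d$ matrices
\[
Q=\expec_e[P_e],\qquad
G=\expec_e\Big[\sum_{s\in\lcal_e}\mu_U(s)\,\Pi_{e,s}\Big].
\]
By (\ref{eq:pair}), each entry of $G$ is the mean of a function of one Prefix
example and its tickets, bounded by $bX$. So we can estimate $G$, although we
have no accurate estimate of $\mu_U(s)$ for an individual episode.

Let $a$ be heavy and $y=v(a)$. For an active episode, $a_U\in\lcal_e$, and
$P_ev(a_U)=P_ey$ by (\ref{eq:restrict}). Therefore
$y^\top\Pi_{e,a_U}\,y=\|P_ey\|^2=y^\top P_e\,y$. Since $\mu_U(a_U)\geq\lambda$ and
the other terms of $G$ are positive semidefinite,
\begin{equation}\label{eq:dominate}
y^\top Gy\geq\lambda\,y^\top Qy .
\end{equation}

Adding $v(s)$ to $V_e$ replaces $P_e$ by $P_e-\Pi_{e,s}$. We would like to do this
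with probability $\mu_U(s)$, which would subtract $G$ from $Q$. We construct a
computable rule with nearly the same effect on average.

Let $\tilde G$ estimate $G$ within $1/N$ in Frobenius norm, and set $D_0=0$. For
$t=1,\ldots,N$, let $\Pi_e^t$ be the matrix in
$\{0\}\cup\{\Pi_{e,s}:s\in\lcal_e\}$ whose Frobenius inner product with $D_{t-1}$ is
largest, with ties broken in a fixed way. Let $F_t=\expec_e[\Pi_e^t]$, obtain an
estimate $\tilde F_t$ within $1/N$, and set
\[
D_t=D_{t-1}+\tilde G-\tilde F_t .
\]
The weights $\mu_U(s)$ are nonnegative and sum to at most $1$, so
$\langle D_{t-1},G-F_t\rangle\leq0$. Also $\|G\|_F,\|F_t\|_F\leq1$, so
$\|\tilde G-\tilde F_t\|_F\leq3$ and $\|D_{t-1}\|_F\leq3N$. It follows that
\[
\|D_t\|_F^2\leq\|D_{t-1}\|_F^2+2\cdot3N\cdot\frac2N+9=\|D_{t-1}\|_F^2+21 .
\]
Hence the average $F=\frac1N\sum_tF_t$ satisfies
\begin{equation}\label{eq:match}
\|G-F\|_F\leq\frac{\|D_N\|_F}{N}+\frac2N\leq\frac7{\sqrt N}\leq\frac{\zeta\lambda}2 .
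\end{equation}

Now every active episode reads a ticket $t$ reserved for this round. If
$\Pi_e^t=\Pi_{e,s}\neq0$, it adds $v(s)$ to $V_e$. The ticket is independent of the
current state of the episode, so the new value of $Q$ is exactly $Q-F$. By
(\ref{eq:dominate}), (\ref{eq:match}) and $\|y\|^2\leq d$,
\[
y^\top(Q-F)y\leq(1-\lambda)\,y^\top Qy+\frac{\zeta\lambda d}2 .
\]
We perform $K$ such rounds, recomputing $G$ and the rule each time. At the end
$\dim V_e\leq K$, and for all heavy $a$ at once,
\begin{equation}\label{eq:small}
v(a)^\top Q\,v(a)\leq(1-\lambda)^Kd+\frac{\zeta d}2\leq\zeta d .
\end{equation}

\medskip\noindent{\em Step 3: shortening the lists.}
Inequality (\ref{eq:small}) concerns an average episode, but (ii) must hold for
every active one. Let $\tilde Q$ be a symmetric estimate of $Q$ within $\zeta$ in
Frobenius norm, and let $\Sigma=\tilde Q+2\zeta\,\mathrm{Id}$. In the semidefinite
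order,
\[
Q+\zeta\,\mathrm{Id}\preceq\Sigma\preceq Q+3\zeta\,\mathrm{Id}.
\]
Deactivate every episode with $\tr(\Sigma^{-1}P_e)>2nd$. This trace is
nonnegative and has mean $\tr(\Sigma^{-1}Q)\leq d$. So at most a fraction $1/(2n)$
of the episodes is deactivated, which gives (i).

In each remaining list, keep only the strings with $\|P_ev(s)\|\leq d^{-2}$. If $a$
is heavy and $y=v(a)$, then by (\ref{eq:small}),
\[
\|P_ev(a_U)\|^2=y^\top P_e\,y
\leq\tr(\Sigma^{-1}P_e)\cdot y^\top\Sigma y\leq2nd\cdot4\zeta d=d^{-4}.
\]
So $a_U$ is kept, which gives (ii).

For (iii), note that $\|P_ev(s)\|$ is the distance from $v(s)$ to $V_e$. By
Lemma~\ref{lemma:rank}, the vectors of the kept strings have rank less than
$2K$. Strings with different restrictions to $I$ have nonzero vectors with
disjoint supports, so fewer than $2K$ restrictions occur. Given its
restriction, a string is determined by the bits
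$\ind\{i\in U\text{ and }s_i=\beta\}$, and $v(s)$ lists the monomials of degree at
most $w$ in these bits. Lemma~\ref{lemma:hilbert} therefore gives
\[
|\lcal_e|\leq2K(2K+2^z)\leq2^{2z+1},\qquad z=\lceil w(2K)^{1/w}\rceil,
\]
where we used $\log(2K)\leq w(2K)^{1/w}$. Our choice of parameters gives
$2K\leq c_0C\Lambda(\log\Delta)^{w-1}$ for a constant $c_0\geq1$ depending only on
$b$. Since $w\geq2$, the inequality of arithmetic and geometric means yields
\[
w(2K)^{1/w}\leq\sqrt{c_0C}\,\big(\Lambda+(w-1)\log\Delta\big)
\leq2\sqrt{c_0C}\,\Lambda .
\]
So $2z+1\leq C\Lambda$ if $C$ is a large enough constant, and (iii) follows.

\medskip\noindent{\em Running time.}
The program stores $\ccal$ and $\Sigma$ for each level, and $D_0,\ldots,D_{N-1}$ for
each round. All estimates are rounded to $O(\Lambda)$ binary places, and each
$V_e$ is spanned by $0/1$ vectors. Hence the program runs on an episode in time
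$2^{O(\Lambda)}$ with exact rational arithmetic. We make $2^{O(\Lambda)}$ estimates,
of variables bounded by $bX$, with tolerance $2^{-O(\Lambda)}$. The total time is
$2^{O(\Lambda)}\poly(\log(2/\delta))$. Since $2^\Lambda=n\Delta^w$,
Lemma~\ref{lemma:prefix} gives the stated bound.
\end{proof}

On the block-cyclic walk this algorithm needs only second-order SQs. Take
$\Delta=n$, $I_j=\emptyset$ and $J_j=\{1,\ldots,n\}$. Let $\pcal$ be the law of the
order of the first sweep, which the learner can sample unaided. Labels enter
only through means of bounded functions of a Prefix example, with the tickets
averaged out. Such an example is a pair $(x_0,x_t)$, where the schedule
determines $t$ and $\expec[t]\leq L$. After scaling the function into $[-1,1]$, we
obtain its mean within $\tau$ by making one query of tolerance $\tau^2/(4L)$ for
each value $t\leq2L/\tau$ and adding the answers. Thus, for constant $\eps<1/2$,
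Corollary~\ref{cor:top} and Theorem~\ref{thm:neg} match up to the constant in
the exponent. This concerns the worst schedule; particular schedules, such as
a cycle, can be easier.

\section{Learning DNFs and Unions of Rectangles}\label{sec:ubox}

For these classes it is enough to find heavy indices of logarithmic degree.
We search breadth first, as in~\cite{BM+05,Ro06}. The weights used there come
from the noise operator, which is not available under a general schedule, so
we use weights defined by the schedule itself.

\begin{lemma}\label{lemma:low}
Under any $L$-fair schedule, a list containing all heavy indices of degree at
most $k$ can be found with probability $1-\delta$ in time
$L\cdot\poly(n,2^k,1/\theta,1/\delta)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemma:prefix} we may work in the Prefix model. For
$1\leq m\leq|a|$, the $m$th {\em truncation} of $a$ along $\pi$ keeps the first $m$
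nonzero components of $a$ in the order $\pi$ and sets the others to zero. For
nonzero $c\in[b]^n$, let $U(\pi,c)$ be the smallest $U_j(\pi)$ containing the
support of $c$. Then $a$ agrees with $c$ on $U(\pi,c)$ exactly when $c$ is a
truncation of $a$. So
\[
p(c)=\expec_\pi\big[\mu_{U(\pi,c)}(c_{U(\pi,c)})\big]
=\sum_a|\hat g(a)|^2\,\prob_\pi[c\text{ is a truncation of }a]
\]
can be estimated by (\ref{eq:pair}). Along a given order, each $a$ has at most one
truncation of degree $m$. Hence $\sum_{|c|=m}p(c)\leq1$.

Let $\gamma=2^{-k}\theta^2$, and start from the zero vector. For $m=1,\ldots,k$, form
all vectors obtained by making one more component nonzero in a vector kept at
stage $m-1$. Estimate their values $p(c)$ within $\gamma/4$, and keep those whose
estimate is at least $3\gamma/4$. At most $2/\gamma$ vectors are kept at each stage,
which gives the time bound. Output zero and all the vectors kept.

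Let $a$ be heavy with $1\leq|a|\leq k$. Over all orders, $a$ has fewer than $2^k$
distinct truncations. Call one rare if it occurs with probability less than
$2^{-k}$. By a union bound, some order produces no rare truncation. The
truncations along this order form a chain from zero to $a$, adding one
component at a time, and each has $p(c)\geq\gamma$. By induction they are all kept.
\end{proof}

\begin{theorem}\label{thm:ubox}
Under any $L$-fair schedule, UBOXs of size $s$, and in particular DNFs with $s$
terms, can be learned to error $\eps$, with probability $1-\delta$, in time
$L\cdot\poly(n,s,1/\eps,1/\delta)$.
\end{theorem}
\begin{proof}
We check the hypothesis of Lemma~\ref{lemma:boost} by the usual truncation
argument~\cite{Ja97,BF02}. Let $k=\lceil b\ln(4s/\eps)\rceil$, and call a rectangle
short if it constrains at most $k$ components. The union of the other
rectangles has probability at most $s(1-1/b)^k\leq\eps/4$. Let
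\[
q=2\sum_{R\text{ short}}\ind_R-1 .
\]
Then $fq\geq1$ outside that union, and $fq\geq-1$ everywhere. So
$\expec[Mfq]\geq\eps/2$ whenever $0\leq M\leq1$ and $\expec[M]\geq\eps$.

The indicator of a short rectangle has at most $b^k$ nonzero Fourier
coefficients, all of degree at most $k$. By Parseval's identity their magnitudes
sum to at most $b^{k/2}$. Hence $Mf$ has a coefficient of degree at most $k$ and
magnitude at least $\theta=\eps/(4sb^{k/2}+2)$. As $b$ is constant, both $2^k$ and
$1/\theta$ are polynomial in $s/\eps$. Lemmas~\ref{lemma:boost}
and~\ref{lemma:low} complete the proof.
\end{proof}

\end{document}
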